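# Beyond $n^{-1/2}$: sharp rates for incremental ReLU$^k$ networks on the ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the relaxed greedy algorithm, which at stage $n$ multiplies a two-layer network by $1-1/n$ and adds the best single unit. The error is measured in $L_2$ on the unit ball of $\mathbf R^d$, the activation is $t_+^k$, and $s=k+(d+1)/2$. For $k\ge1$ and $0<r\le s+2$ we show that the worst-case error over the Sobolev class $W_2^r$ has exact order $n^{-r/(s+\max(r,s))}$. For threshold units ($k=0$) the same holds for $r$ up to $s$ plus a positive constant. When $r>s$ this is faster, by a power of $n$, than the Jones–Barron rate $n^{-1/2}$. The same order is attained in mean square when the direction of each unit is drawn at random and only the remaining parameters are optimized. No nonincreasing sequence of step sizes has a better exponent. Choosing the step size by line search is harmful: it excludes a rate $n^{-1/2-\varepsilon}$ for every non-polynomial target of smoothness $r>s$. The main tool is a Sobolev-type norm which never increases when the best unit is subtracted.

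## 1 Introduction and background

An incremental algorithm trains a network one hidden unit at a time. In the relaxed greedy algorithm, stage $n$ multiplies the existing network by a factor $1-\gamma_n$ and adds the unit that best fits what remains. Earlier units are never refitted, and no linear system is solved. The basic question is what accuracy so simple a procedure can reach.

Jones [10] and Barron [3] proved the rate $n^{-1/2}$ for targets in the convex hull of the units. Their argument was carried to agnostic learning by Lee *et al.* [11], and to Banach spaces by Donahue *et al.* [8]. Meir and Maiorov [14] asked for the rates on standard smoothness classes. Using units derived from a wavelet representation, they obtained for the greedy algorithm an $L_2$ exponent close to $r/d$ on $W_2^r$, $r<d/2$. They took $\gamma_n=1/n$ for simplicity, and remarked that optimizing the step would not alter their rates. Barron *et al.* [4] later treated general interpolation classes. None of these bounds for the relaxed greedy algorithm is better than $n^{-1/2}$, and we know of no published improvement for neural networks (see [16]). Faster rates are known for algorithms which recompute all output weights at each stage [17][12], including versions with randomized dictionaries [20].

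There is related evidence from kernel herding, an analogous procedure with positive weights. Bach *et al.* [1] observed numerically that the step $1/n$ can outperform line search. Acceleration has been proved for a Bernoulli kernel on the circle [19][7]. These results do not cover networks with signed weights and general Sobolev targets.

The present paper finds the exact rate, in a range of smoothness extending past the $n^{-1/2}$ barrier. We work in $L_2$ on the unit ball, with activation $t_+^k$, and put

$$s=k+\frac{d+1}{2},\qquad \rho(r)=\frac{r}{s+\max(r,s)} .$$

With $\gamma_n=1/n$, the worst-case error on $W_2^r$ has exact order $n^{-\rho(r)}$ for $0<r\le s+2\kappa$. Here $\kappa=1$ if $k\ge1$, and $\kappa$ is a positive constant depending on $d$ if $k=0$. Note that $\rho(r)>1/2$ when $r>s$. For ReLU units on the disc, for example, the order on $W_2^{9/2}$ is $n^{-9/14}$. The non-convex search over directions is not needed, since a random direction gives the same order in mean square. Finally, the step $1/n$ is more than a convenience. No nonincreasing sequence has a better exponent, and for $r>s$ line search has a worse one on every non-polynomial target.

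The upper bound for $r\le s$ in the deterministic case follows from [4] and the embedding theorem of [13]. The main new point is the upper bound for $r>s$. It rests on Theorem 3.2, which says that a step chosen only to reduce the $L_2$ error also controls a stronger norm.

## 2 Problem statement

Let $B$ be the unit ball of $\mathbf R^d$, $d\ge1$, with normalized Lebesgue measure. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(B)$. Fix an integer $k\ge0$, and let $\sigma(t)=t^k$ for $t>0$ and $\sigma(t)=0$ otherwise. For $\omega\in S^{d-1}$ set

$$\mathcal H_\omega=\{c\,\sigma(a\,\omega\cdot x+b):a,b,c\in\mathbf R\},\qquad \mathcal H=\bigcup_\omega\mathcal H_\omega .$$

We call the members of $\mathcal H$ units. Constants are units, and every other member of $\mathcal H_\omega$ is a multiple of $\sigma(\pm\omega\cdot x-b)$ with $b<1$. Define

$$\Phi_\omega(v)=\sup\{(v,g):g\in\mathcal H_\omega,\ \|g\|=1\},\qquad \Phi(v)=\sup_\omega\Phi_\omega(v).$$

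After normalization, $\sigma(\omega\cdot x-b)$ tends to $1$ as $b\to-\infty$, and weakly to $0$ as $b\to1$. Hence $\mathcal H$ is closed, and every $v$ has a best approximation from $\mathcal H_\omega$ and from $\mathcal H$. A best approximation $p$ from $\mathcal H_\omega$ satisfies

$$\|p\|=\Phi_\omega(v),\qquad \|v-p\|^2=\|v\|^2-\|p\|^2, \tag{1}$$

and the same holds for $\mathcal H$ with $\Phi$ in place of $\Phi_\omega$.

**Incremental algorithm:** Let $h_0=0$ and $\gamma_n\in[0,1]$. For $n=1,2,\dots$:

1. Put $v_n=f-(1-\gamma_n)h_{n-1}$.
2. Let $p_n$ be a best approximation to $v_n$ from $\mathcal H$.
3. Put $h_n=(1-\gamma_n)h_{n-1}+p_n$.

This is the greedy algorithm of [14] with zero slack and no bound on the units, which is the form used in [4]. Bounded units are treated at the end of Section 3. The *fixed schedule* is

$$\gamma_n=\frac{\ell}{n+\ell-1}, \tag{2}$$

where $\ell\ge1$ is a constant. It includes the usual choices $1/n$ and $2/(n+1)$. *Line search* means that $\gamma_n\in[0,1]$ and $p_n\in\mathcal H$ jointly minimize $\|f-h_n\|$.

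In the *random variant*, step 2 uses $\mathcal H_{\omega_n}$ in place of $\mathcal H$, where the $\omega_n$ are independent and uniform on $S^{d-1}$. The only nonlinear problem is then a one-dimensional search for the bias. Ties may be broken by any measurable rule.

Let $W_2^r$, $r>0$, be the unit ball of the Sobolev space $H^r(B)$. The quantity of interest is

$$R_n(r)=\sup_{f\in W_2^r}\big(\mathrm E\|f-h_n\|^2\big)^{1/2},$$

where the expectation matters only in the random variant. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d,k,r,\ell$.

## 3 Upper bound for the fixed schedule

We first recall some facts on orthogonal polynomials [9][18]. Let $P_m$ be the orthogonal projection onto the polynomials of degree $m$ which are orthogonal on $B$ to all polynomials of lower degree. For real $\nu$ put

$$\|v\|_{(\nu)}^2=\sum_{m\ge0}(1+m)^{2\nu}\|P_mv\|^2 .$$

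The operator $L=-\operatorname{div}((I-xx^T)\nabla)$ equals $m(m+d)$ on the range of $P_m$. It is symmetric without boundary conditions, since $(I-xx^T)x=0$ on the sphere. Therefore

$$\|f\|_{(r)}\le C\|f\|_{H^r(B)} \tag{3}$$

for even integers $r\ge0$, and by interpolation for all $r\ge0$.

For fixed $\omega$, the variable $t=\omega\cdot x$ has density $\mu(t)=c_d(1-t^2)^{(d-1)/2}$ on $[-1,1]$. We identify a function of $t$ with the corresponding ridge function on $B$. Let $U_m$ be the Gegenbauer polynomials orthonormal for $\mu$. Then $U_m(\omega\cdot x)$ lies in the range of $P_m$, we have $\max U_m^2\le C(1+m)^d$, and on functions of $t$

$$L\varphi=-(1-t^2)\varphi''+(d+1)t\varphi' .$$

We also use Petrushev's formula [15], in which $d\omega$ is the uniform probability measure:

$$\|P_mv\|^2=\binom{m+d-1}{m}\int\big(v,U_m(\omega\cdot x)\big)^2d\omega . \tag{4}$$

The following lemma is a dual, direction-averaged form of the embedding theorem in [13].

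**Lemma 3.1** *There is $c_0>0$ such that $c_0\|v\|_{(-s)}^2\le\int\Phi_\omega(v)^2d\omega\le\Phi(v)^2$ for all $v\in L_2(B)$.*

**Proof** Fix $\omega$. The functions $(t+j)^k$, $1\le j\le k+1$, are units, and they span the polynomials in $t$ of degree at most $k$. Every such polynomial $q$ therefore satisfies

$$|(v,q)|\le C\,\Phi_\omega(v)\|q\| . \tag{5}$$

Let $\varphi=\sum a_mU_m$ be any polynomial in $t$. Taylor's formula at $0$ gives, with $\deg q\le k$,

$$\varphi(t)=q(t)+\frac1{k!}\int_0^1\Big[\varphi^{(k+1)}(b)\,\sigma(t-b)+(-1)^{k+1}\varphi^{(k+1)}(-b)\,\sigma(-t-b)\Big]db .$$

For $0\le b<1$ we have $\|\sigma(\pm t-b)\|^2\le C(1-b)^{2k+(d+1)/2}$. By the Cauchy–Schwarz inequality,

$$J:=\int_{-1}^1|\varphi^{(k+1)}(b)|\,\|\sigma(t-|b|)\|\,db\le C\Big(\int_{-1}^1|\varphi^{(k+1)}(b)|^2(1-b^2)^{k+1}\mu(b)\,db\Big)^{1/2}.$$

The derivatives $U_m^{(k+1)}$ are orthogonal for the weight on the right, with squared norms at most $C(1+m)^{2k+2}$. Since $\|q\|\le\|\varphi\|+J$, inequality (5) gives

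$$|(v,\varphi)|\le C\,\Phi_\omega(v)(\|\varphi\|+J)\le C\,\Phi_\omega(v)\Big(\sum(1+m)^{2k+2}a_m^2\Big)^{1/2}.$$

By duality, $\sum(1+m)^{-2k-2}(v,U_m(\omega\cdot x))^2\le C\,\Phi_\omega(v)^2$. Integrate over $\omega$ and use (4), noting that $2k+2+(d-1)=2s$. ∎

We come to the central result. Its proof tests the optimality of the chosen unit against $L$, in the spirit of the regularity argument of Brezis and Stampacchia [5] for variational inequalities.

**Theorem 3.2** *There are $\kappa\in(0,1]$ and a quadratic form $Q(v)=\sum q_m\|P_mv\|^2$, with $q_m\asymp(1+m)^{2\kappa}$, having the following property. If $Q(v)<\infty$ and $p$ is a best $L_2$ approximation to $v$ from some $\mathcal H_\omega$, then*

$$Q(v-p)\le Q(v).$$

*For $k\ge1$ one can take $\kappa=1$. For $k=0$, $\kappa$ depends only on $d$.*

**Proof** It suffices to find a form $D$ of the same diagonal type, with weights comparable to $m^{2\kappa}$, such that

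$$D(v-p)\le D(v)+C_0\|p\|^2 \tag{6}$$

for a constant $C_0\ge1$. By (1), the form $Q=D+C_0\|\cdot\|^2$ then has the required property.

Let $V=\sum(v,U_m(\omega\cdot x))U_m$ be the projection of $v$ onto the functions of $t$. The difference $v-V$ is orthogonal to functions of $t$, both in $L_2$ and for $D$. We may therefore replace $v$ by $V$ and work in one variable.

*The case $k\ge1$.* Take $D(v)=\sum m(m+d)\|P_mv\|^2$. On functions of $t$ this is

$$D(V)=\int(1-t^2)V'(t)^2\mu(t)\,dt .$$

In particular, $V$ is continuous on $(-1,1)$, and all units have finite $D$.

If $p$ is a polynomial, then $Lp$ is a polynomial of degree at most $k$, and $\|Lp\|\le C\|p\|$. Thus $D(p)\le C\|p\|^2$, and $|D(V,p)|=|(V,Lp)|\le C\|p\|^2$ by (5) and (1). This gives (6).

Otherwise, after changing the sign of $t$ if necessary, $p=c\varphi$ with $\varphi=(t-b)_+^k$, $|b|<1$ and $c\ne0$. Put $W=V-p$. For $k=1$, the expression $(W,\varphi'')$ below means $W(b)\mu(b)$. Define

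$$M_j=\int_b^1(t-b)^j\mu\,dt,\qquad E_j=\int_b^1(1-t^2)(t-b)^j\mu\,dt,\qquad y=\frac{M_{2k-1}}{M_{2k}} .$$

Optimality in $c$ and $b$ gives $(W,\varphi)=(W,\varphi')=0$. The function

$$\varepsilon\mapsto\|V-c(1-ky\varepsilon)\varphi(\cdot+\varepsilon)\|^2$$

is twice differentiable near $0$ and has a minimum there. Its second derivative is nonnegative, that is,

$$c\,(W,\varphi'')\le c^2\|\varphi'-ky\varphi\|^2=c^2k^2(M_{2k-2}-yM_{2k-1}). \tag{7}$$

Expanding $1-t^2$ and $t$ about $b$ gives

$$L\varphi=-(1-b^2)\varphi''+(2k+d-1)\,b\,\varphi'+k(k+d)\varphi .$$

The identity $D(W,\varphi)=(W,L\varphi)$ holds for polynomial $W$ by integration by parts, and for our $W$ by density. Hence $D(W,\varphi)=-(1-b^2)(W,\varphi'')$. Since $D(\varphi)=k^2E_{2k-2}$, inequality (7) yields

$$D(V)-D(W)=2D(W,p)+D(p)\ge c^2k^2\Big[E_{2k-2}-2(1-b^2)(M_{2k-2}-yM_{2k-1})\Big]. \tag{8}$$

To bound the bracket we use three relations:

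$$(1-b^2)M_j=E_j+2bM_{j+1}+M_{j+2},$$
$$(j+1)E_j=(d+1)(bM_{j+1}+M_{j+2}),$$
$$yM_{2k+1}\ge M_{2k}.$$

The first is the expansion of $1-t^2$ about $b$. The second follows by parts from $((1-t^2)\mu)'=-(d+1)t\mu$. The third is the Cauchy–Schwarz inequality. The first and third give

$$(1-b^2)(M_{2k-2}-yM_{2k-1})=E_{2k-2}-yE_{2k-1}+M_{2k}-yM_{2k+1}\le E_{2k-2}-yE_{2k-1},$$

while the second and third give

$$2k\,yE_{2k-1}=(d+1)(bM_{2k-1}+yM_{2k+1})\ge(2k-1)E_{2k-2}.$$

The bracket in (8) is therefore at least $(1-1/k)E_{2k-2}\ge0$. This proves (6).

*The case $k=0$.* Here $s=(d+1)/2$. Let $T_\tau=e^{-\tau L}$ and, for $0<\kappa\le1/4$ to be chosen, put

$$D(v)=\int_0^1(v,(I-T_\tau)v)\,\tau^{-1-\kappa}d\tau .$$

Its weights are comparable to $m^{2\kappa}$. On functions of $t$, the family $T_\tau$ is the Jacobi diffusion semigroup [2], which preserves positivity, constants and integrals. It also preserves monotonicity, because $(T_\tau\varphi)'=e^{-(d+1)\tau}\widetilde T_\tau\varphi'$, where $\widetilde T_\tau$ is the same semigroup with $d+2$ in place of $d$. For $\tau\le1$ its kernel is bounded by

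$$\sum e^{-\tau m(m+d)}\max U_m^2\le C\tau^{-s}.$$

A constant $p$ does not change $D$. So, after changes of sign, assume that $p=cg$, where $c=\Phi_\omega(V)$, $g=\chi/\|\chi\|$, and $\chi$ is the indicator of $t>b$ with $|b|<1$. Put $\beta=1-b$, so that $\|\chi\|^2\asymp\beta^s$.

The function $S=T_\tau\chi$ is nondecreasing and has integral $\|\chi\|^2$. It lies between $0$ and $A=\min(1,C(\beta/\tau)^s)$. The indicators of its upper level sets are units, so

$$(V,S)=\int_0^A(V,1_{\{S>u\}})\,du\le c\int_0^A\|1_{\{S>u\}}\|\,du\le c\,A^{1/2}\|\chi\| .$$

Thus $(V,T_\tau g)\le cA^{1/2}$.

Next we claim that $(g,(I-T_\tau)g)\le\min(1,C\sqrt{\tau/\beta})$, which in particular shows that $D(g)<\infty$. Only the case $\tau\le\beta$ needs proof. Let $\psi$ be the ramp which rises linearly from $0$ at $b$ to $1$ at $b+\delta$, where $\delta=\sqrt{\tau\beta}$. Then

$$(\chi,(I-T_\tau)\chi)\le2\|\chi-\psi\|^2+2\tau\int(1-t^2)\psi'^2\mu\,dt\le C\big(\delta\beta^{s-1}+\tau\beta^s/\delta\big),$$

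and division by $\|\chi\|^2$ proves the claim.

Subtracting $p$ from $V$ changes $(V,(I-T_\tau)V)$ by

$$-2c\big(c-(V,T_\tau g)\big)+c^2(g,(I-T_\tau)g)\le c^2\Big[-2(1-A^{1/2})+\min\big(1,C\sqrt{\tau/\beta}\big)\Big].$$

The bracket is always at most $C\sqrt{\tau/\beta}$. It is at most $-1/2$ for $K\beta\le\tau\le1$, where $K$ depends only on $d$. With $\tau_0=\min(K\beta,1)$, integration gives

$$D(V-p)-D(V)\le c^2\Big[C_1\tau_0^{-\kappa}-\frac{\tau_0^{-\kappa}-1}{2\kappa}\Big],$$

where $C_1$ does not depend on $\kappa\le1/4$. For $\kappa=\min(1/4,1/(2C_1))$ the bracket is at most $1/(2\kappa)$. This proves (6). ∎

From now on $\kappa$ denotes the constant of Theorem 3.2.

**Theorem 3.3** *Let $0<r\le s+2\kappa$. With the fixed schedule (2), both the incremental algorithm and its random variant satisfy*

$$R_n(r)\le Cn^{-\rho(r)} .$$

**Proof** Let $f\in W_2^r$. Put $w_n=(f-h_n)/\gamma_n$, $z_n=v_n/\gamma_n$ and $w_0=0$. Then

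$$z_n=\theta_nw_{n-1}+f,\qquad w_n=z_n-p_n/\gamma_n,$$

where $\theta_1=0$ and $\theta_n=(n-1)/(n+\ell-2)\le1$ for $n\ge2$. The function $p_n/\gamma_n$ is a best approximation to $z_n$ from some $\mathcal H_\omega$. Write

$$e_n=\mathrm E\|w_n\|^2,\qquad \psi_n^2=\mathrm E\|z_n\|_{(-s)}^2 .$$

In both variants, (1) and Lemma 3.1 give

$$e_n\le\mathrm E\|z_n\|^2-c_0\psi_n^2 . \tag{9}$$

Let $G$ be either of the forms $\|\cdot\|^2$ and $Q$. For any splitting $f=f'+f''$ we have $z_n-f'=\theta_nw_{n-1}+f''$, and hence

$$G(z_n)\le\big(G(w_{n-1})^{1/2}+G(f'')^{1/2}\big)^2+2G(z_n,f'). \tag{10}$$

We also use an implication which is proved by induction. For nonnegative numbers with $x_0=0$,

$$x_n^2\le(x_{n-1}+a)^2+b_n\ \text{ for all }n\quad\Longrightarrow\quad x_n\le na+(b_1+\dots+b_n)^{1/2}. \tag{11}$$

Fix $N$. For $\lambda\ge1$, let $f'$ be the sum of the terms $P_mf$ with $1+m\le\lambda$, and let $f''=f-f'$.

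*The case $r\le s$.* Use (9), and (10) with $G=\|\cdot\|^2$. Since $(z_n,f')\le\|z_n\|_{(-s)}\|f'\|_{(s)}$,

$$e_n\le\big(e_{n-1}^{1/2}+\|f''\|\big)^2+\|f'\|_{(s)}^2/c_0 . \tag{12}$$

By (11) and (3), $e_N^{1/2}\le C(N\lambda^{-r}+N^{1/2}\lambda^{s-r})$. Take $\lambda=N^{1/(2s)}$ and multiply by $\gamma_N$.

*The case $s\le r\le s+2\kappa$.* Put $\lambda=N^{1/(r+s)}$. Use (9), and (10) with $G=\|\cdot\|^2$ and the trivial splitting $f+0$. This gives

$$e_n\le e_{n-1}+2\psi_n\|f\|_{(s)}-c_0\psi_n^2\le e_{n-1}+C_2-\tfrac12c_0\psi_n^2 . \tag{13}$$

Summing, we get $\sum_{n\le N}\psi_n^2\le CN$, and so $\sum_{n\le N}\psi_n\le CN$.

Now we estimate the stronger norm. Since $\kappa\le1\le s$, we have $Q(f)\le C$. Theorem 3.2 gives $Q(w_n)\le Q(z_n)<\infty$ for all $n$. By (3),

$$Q(f'')^{1/2}\le C\lambda^{\kappa-r},\qquad Q(z_n,f')\le C\|z_n\|_{(-s)}\|f'\|_{(s+2\kappa)}\le C\lambda^{s+2\kappa-r}\|z_n\|_{(-s)} .$$

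Apply (10) with $G=Q$, and then (11) with $x_n^2=\mathrm E\,Q(w_n)$. For all $n\le N$,

$$x_n\le CN\lambda^{\kappa-r}+C\big(N\lambda^{s+2\kappa-r}\big)^{1/2}\le C\lambda^{s+\kappa}. \tag{14}$$

It follows that $\mathrm E\|z_n\|_{(\kappa)}^2\le C\lambda^{2s+2\kappa}$ for $n\le N$. Splitting the expansion of $z_n$ at $1+m=\lambda$ gives

$$e_n\le\mathrm E\|z_n\|^2\le\lambda^{2s}\psi_n^2+\lambda^{-2\kappa}\,\mathrm E\|z_n\|_{(\kappa)}^2\le\lambda^{2s}(\psi_n^2+C). \tag{15}$$

At each stage $n\le N$ there are now two possibilities. If $\psi_n^2\ge2C_2/c_0$, then $e_n\le e_{n-1}$ by (13). If not, then $e_n\le C\lambda^{2s}$ by (15). Hence $e_N\le C\lambda^{2s}$, and the error is at most

$$C\gamma_N\lambda^s\le CN^{-r/(r+s)} .\qquad∎$$

**Remark (bounded units)** For $s\le r\le s+2\kappa$, the bound for the deterministic algorithm survives the constraint $\|p_n\|\le\eta\gamma_n$, provided $\eta$ exceeds a constant. With $\ell=1$, $h_n$ is then an average of $n$ units of norm at most $\eta$, as in [14].

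To see this, put $\Phi_n=\Phi(z_n)$. The constraint multiplies the best unit by $\min(1,\eta/\Phi_n)$, so $Q(w_n)\le Q(z_n)$ still holds by convexity. In place of (13) we have

$$e_n\le e_{n-1}+C\Phi_n-\Phi_n\min(\Phi_n,\eta)\le e_{n-1}+C'-\Phi_n$$

once $\eta\ge C+1$. Since $\psi_n\le C\Phi_n$, this gives $\sum_{n\le N}\psi_n\le CN$ and the same two possibilities at each stage.

## 4 Lower bounds for general step sizes

The bounds in this section hold for every $k\ge0$ and every $r>0$. They use a wave which is poorly correlated with all units.

**Lemma 4.1** *For each $\lambda\ge1$ there is a smooth function $F$ with*

$$\|F\|=1,\qquad \|F\|_{H^r(B)}\le C\lambda^r,\qquad \Phi(F)\le C\lambda^{-s},$$

*which is orthogonal to the constants and to $\sigma(\omega\cdot x-b)$ whenever $|b|\ge1/2$.*

**Proof** Choose a smooth, real, even function $\zeta$, supported in $|x|<1/2$, with $\hat\zeta\ge0$ and $\hat\zeta(0)>0$. Put

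$$F_0(x)=\lambda^{(d-1)/2}(-\Delta/\lambda^2)^{k+1}\Big[\zeta(x)\int\cos(\lambda\,\omega\cdot x)\,d\omega\Big].$$

Then $\hat F_0(\xi)=\lambda^{(d-1)/2}(|\xi|/\lambda)^{2k+2}\int\hat\zeta(\xi-\lambda\omega)\,d\omega$. For every $M$ it follows that

$$0\le\hat F_0(\xi)\le C_M\,\lambda^{-(d-1)/2}(|\xi|/\lambda)^{2k+2}\big(1+\big||\xi|-\lambda\big|\big)^{-M}.$$

Also $\hat F_0(\xi)\ge c\lambda^{-(d-1)/2}$ on a shell $\lambda\le|\xi|\le\lambda+c$. By Plancherel's theorem, $\|F_0\|\asymp1$ and $\|F_0\|_{H^r}\le C\lambda^r$.

The function $F_0$ is supported in $|x|<1/2$ and is orthogonal to polynomials of degree at most $k$. Hence $Y(b)=(F_0,\sigma(\omega\cdot x-b))$ vanishes for $|b|\ge1/2$. The derivative $Y^{(k+1)}(b)$ is a constant multiple of the integral of $F_0$ over the hyperplane $\omega\cdot x=b$. The Fourier slice theorem therefore gives

$$|Y(b)|\le C\int_{\mathbf R}|\hat F_0(u\omega)|\,|u|^{-k-1}du\le C\lambda^{-s}.$$

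For $|b|<1/2$ the norm of $\sigma(\omega\cdot x-b)$ is bounded below. So $F=F_0/\|F_0\|$ has all the stated properties. ∎

**Theorem 4.2** *The following hold for the incremental algorithm and for its random variant.*

*(a) For any rule of choosing $\gamma_n\in[0,1]$, even one depending on $f$, we have $R_n(r)\ge c\,n^{-r/(2s)}$.*

*(b) For any nonincreasing sequence $\gamma_n\in[0,1]$ fixed in advance, we have $R_n(r)\ge c\,\gamma_n^{r/(r+s)}$.*

*Consequently, with the fixed schedule (2),*

$$R_n(r)\asymp n^{-\rho(r)}\qquad\text{for }0<r\le s+2\kappa .$$

**Proof** (a) Put $u_n=f-h_n$, so that $v_n=(1-\gamma_n)u_{n-1}+\gamma_nf$. By (1) and convexity,

$$\|f\|^2-\|u_n\|^2\ge(1-\gamma_n)\big(\|f\|^2-\|u_{n-1}\|^2\big)+\|p_n\|^2 .$$

Let $\pi_{i,n}=\prod_{i<j\le n}(1-\gamma_j)\in[0,1]$. Then

$$h_n=\sum_{i\le n}\pi_{i,n}\,p_i,\qquad \sum_{i\le n}\pi_{i,n}\|p_i\|^2\le\|f\|^2 .$$

The Cauchy–Schwarz inequality gives $(f,h_n)\le\sqrt n\,\Phi(f)\|f\|$, and hence

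$$\|u_n\|\ge(f,u_n)/\|f\|\ge\|f\|-\sqrt n\,\Phi(f).$$

Take $f=c\lambda^{-r}F\in W_2^r$, with $\lambda$ a large constant times $n^{1/(2s)}$. The right side is then at least $\|f\|/2$.

(b) We may assume $\gamma_n>0$. Up to a constant factor which places it in $W_2^r$, take $f=1+\lambda^{-r}F$. We show that $h_1=\dots=h_n=1$ when $\lambda$ is a large constant times $\gamma_n^{-1/(r+s)}$. The error is then $\lambda^{-r}$, as required.

We have $v_1=1+\lambda^{-r}F$, and $v_j=\gamma_j+\lambda^{-r}F$ if $h_{j-1}=1$. It is therefore enough to show that, for $\gamma\ge\gamma_n$, the unique best approximation to $v=\gamma+\lambda^{-r}F$ is the constant $\gamma$. This constant lies in every $\mathcal H_\omega$.

Let $g$ be a unit of norm one. If $(F,g)=0$, then $(v,g)\le\gamma$, with equality only for $g=1$. Otherwise $g$ has $|b|<1/2$, so it vanishes on a fixed fraction of $B$. Then $(1,g)\le1-\delta$ with $\delta=\delta(d)>0$, and

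$$(v,g)\le(1-\delta)\gamma+C\lambda^{-r-s}<\gamma .$$

This proves (b). The last assertion follows from (a), (b) and Theorem 3.3. ∎

Part (b) shows that large steps hide fine detail from the algorithm. We now show that small steps do not help either. The mechanism is the one found by Canon and Cullum [6] for polytopes: fast convergence would force the total size of the steps to be finite.

**Theorem 4.3** *Consider the deterministic algorithm.*

*(a) Let $\gamma_n\in[0,1]$ be any nonincreasing sequence fixed in advance. Then $R_n(r)$ is not $O(n^{-\rho'})$ for any $\rho'>\rho(r)$.*

*(b) With line search, every $f\in H^{k+1}(B)$ which is not a polynomial of degree at most $k$ satisfies*

$$\sum_nn^{-1/2}\|f-h_n\|=\infty .$$

*The worst-case exponent of line search on $W_2^r$ is $\min(r/(2s),1/2)$ for every $r>0$.*

**Proof** We start with an observation.

*If $f\in H^{k+1}(B)$, $h_n\to f$ in $L_2$, and $\sum\|p_n\|<\infty$, then $f$ is a polynomial of degree at most $k$.*

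Indeed, $\pi_{i,n}$ decreases to a limit $\pi_i$ as $n\to\infty$, so $f=\sum\pi_ip_i$. Fix a ball $|x|<R$ with $R<1$. There, any derivative of $p_i$ of order $k+1$ is either zero or a measure on a hyperplane. In the second case the bias of $p_i$ has modulus less than $R$, so the mass of the measure is at most $C_R\|p_i\|$. Each derivative of $f$ of order $k+1$ is thus a finite measure carried by countably many hyperplanes. It is also an $L_2$ function, so it vanishes. This proves the observation.

(a) For $r\le s$ this is Theorem 4.2(a). Let $r>s$, and suppose that $R_n(r)=O(n^{-\rho'})$ with $\rho'>\rho(r)>1/2$. Theorem 4.2(b) then forces $\gamma_n=O(n^{-1-\varepsilon})$ for some $\varepsilon>0$.

Choose a non-polynomial $f\in W_2^r$. It belongs to $H^{k+1}(B)$, because $s\ge k+1$. By Lemma 3.1, $(v_n,f)\le C\Phi(v_n)=C\|p_n\|$. Hence

$$\|u_n\|^2+\|p_n\|^2=\|v_n\|^2\le\|u_{n-1}\|^2+2\gamma_n(v_n,f)\le\|u_{n-1}\|^2+\tfrac12\|p_n\|^2+C\gamma_n^2 .$$

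Summing over $N<n\le2N$ and using the Cauchy–Schwarz inequality, we get

$$\sum_{N<n\le2N}\|p_n\|\le C\big(N^{1/2-\rho'}+N^{-\varepsilon}\big),$$

with $C$ now allowed to depend on the sequence $\gamma_n$. So $\sum\|p_n\|<\infty$, which contradicts the observation.

(b) Suppose that the series converges. With line search $\|u_n\|$ is nonincreasing, so $u_n\to0$ and $\sum_j2^{j/2}\|u_{2^j}\|<\infty$.

The function $h_n$ is the point nearest to $f$ in the convex set $\{\alpha h_{n-1}+a\,p_n:0\le\alpha\le1,\ a\in\mathbf R\}$, which contains $h_{n-1}$. Hence

$$\|h_n-h_{n-1}\|^2\le\|u_{n-1}\|^2-\|u_n\|^2 .$$

The only units in $H^{k+1}(B)$ are polynomials, so $f\notin\mathcal H$. As $\mathcal H$ is closed, $\operatorname{dist}(h_{n-1},\mathcal H)\ge\delta>0$ for large $n$. Since $\mathcal H$ is a cone,

$$\|h_n-h_{n-1}\|=\|p_n-\gamma_nh_{n-1}\|\ge\delta\gamma_n .$$

For large $n$ it follows that $\|p_n\|\le\|h_n-h_{n-1}\|+\gamma_n\|h_{n-1}\|\le C_f\|h_n-h_{n-1}\|$. For large $j$ we obtain

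$$\sum_{2^j<n\le2^{j+1}}\|p_n\|\le C_f\,2^{j/2}\|u_{2^j}\| .$$

Again $\sum\|p_n\|<\infty$, which contradicts the observation.

Finally, line search does at least as well as a step of size $1/n$ taken from the same $h_{n-1}$. So (12) holds with $w_n=nu_n$, which gives $R_n(r)\le Cn^{-r/(2s)}$ for $r\le s$ and $R_n(r)\le Cn^{-1/2}$ for $r\geq s$. Theorem 4.2(a) and the divergence just proved show that neither exponent can be improved. ∎

## 5 Discussion

For ReLU$^k$ and threshold units in $L_2$ on the ball, the unmodified relaxed greedy algorithm converges faster than $n^{-1/2}$ as soon as the smoothness exceeds $s$. Its order is exactly $n^{-\rho(r)}$ for $r\le s+2\kappa$, and no nonincreasing schedule has a better exponent. For $r>s$ the choice between a fixed and an optimized step changes the exponent, and the fixed step is the better one. The derivatives are controlled as well. By (14), the error in the norm $\|\cdot\|_{(\kappa)}$ is $O(n^{-(r-\kappa)/(r+s)})$ for $s\le r\le s+2\kappa$, although the algorithm sees only the $L_2$ error.

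The results also measure the cost of being incremental. For $r\le s$ the best networks with $n$ units have error $O(n^{-r/d})$ [15][13], whereas Theorem 4.2(a) limits every step-size rule to $n^{-r/(d+2k+1)}$. The near-optimal exponent in [14] therefore does not carry over to single units of the form $t_+^k$.

Several questions remain open. For $r>s+2\kappa$ we have shown only that the exponent of the fixed schedule lies between $\rho(s+2\kappa)$ and $\rho(r)$, and we have not found the best $\kappa$ for threshold units. Theorem 3.2 uses exact minimization over the bias, and an operator which is self-adjoint on the ball and maps ridge functions to ridge functions. We do not know whether the upper bound persists for general domains, or for greedy selection in $L_q$ with $q\ne2$.
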